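# Nexus Authorization Logic (NAL): The Strength of Group Principals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirsch and Clarkson made NAL first order by removing its second-order quantifier, but they kept its group principals. We show that groups give the revised logic, with one missing eigenvariable condition supplied, exactly the strength of second-order arithmetic $Z_2$ on a class of group-free Horn policies. In these policies, principals affirm only atomic messages, and no speaker or party to a delegation is headed by a variable. Every atomic request provable from such a policy has an audit trail of ground policy steps. Over $I\Sigma_1$, that fact is equivalent to the 1-consistency of $Z_2$. For one fixed policy, the worst-case size of the shortest trail, as a function of proof size, eventually exceeds every provably total function of $Z_2$. For another, the unprovability of a single request is equivalent to the consistency of $Z_2$.

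## 1 Introduction

A guard that uses an authorization logic grants a request when it is shown a proof of that request from a policy. In Nexus Authorization Logic (NAL), due to Schneider, Walsh, and Sirer [11], a proof may mention the *group principal* $\{x:\phi\}$, the least principal for whom everyone satisfying $\phi$ speaks.

Hirsch and Clarkson [5] revised NAL. One aim of their system, NAL₁, was to reduce the logic from second order to first order, and they removed its only second-order quantifier. However, the formula that defines a group can still quantify over all principals, including that group. Their later logic FOCAL [6] omits groups, and we know of no study of the proof-theoretic strength that groups contribute.

Here, we ask how much of second-order logic survives in NAL₁. The question has an operational form. Suppose that a policy and a request mention no groups, but the requester's proof does. Can an auditor replace the proof with a plain list of policy steps, which we call a *trail*? How large must the trail be?

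We answer both questions for the Horn policies defined in section 3, after correcting a side condition in section 2.

- A trail always exists, but this fact is equivalent over $I\Sigma_1$ to the 1-consistency of full second-order arithmetic $Z_2$.
- Up to elementary changes of scale, the worst-case trail for a proof of size $n$ is as large as the longest computation that $Z_2$ proves to halt in $n$ symbols. A fixed policy of twenty clauses attains this bound.
- That policy uses no $\mathsf{says}$, and just one of its premises is a delegation. For $\mathsf{says}$-free policies, the bound falls to a tower of exponentials if no premise is a delegation, or if the proof uses no groups.
- For an explicit policy of nineteen clauses, NAL₁ denies a certain request, but $Z_2$ cannot prove that it does.

Vaughan et al. [13] proposed auditing authorization proofs by normalizing them. Appel and Felten [1] base authorization on higher-order logic, where great strength is to be expected. The closest mathematical precedent is the equivalence between cut elimination for second-order logic and the 1-consistency of $Z_2$, which goes back to Takeuti; see Arai [2, Theorem 5.1] and, for parameter-free fragments, Terui [12]. Those results concern calculi with set quantifiers. Our task is to recover set quantifiers from joins in a bare preorder, using only constructive reasoning and Horn hypotheses. To do so, we carry out inside NAL₁ the orthogonality construction used by Maehara [8] and Okada [9]. Coding sets by joins is also familiar from mereology [7].

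We assume familiarity with Kripke models and with basic facts about formal arithmetic. Our metatheory is ordinary set theory, except where a weaker theory is named.

## 2 Proof System

The terms of NAL₁ are variables, applications $f(\vec\tau)$, subprincipals $\sigma.\tau$, and groups $\{x:\phi\}$. Its formulas are those of first-order logic, together with affirmations $\tau\ \mathsf{says}\ \phi$, delegations $\sigma\Rrightarrow\tau$, and restricted delegations. The proof system [5] extends constructive natural deduction with the following rules.

- **Equality** is an equivalence and a congruence for function and relation symbols.
- **Affirmation.** The judgment $p\ \mathsf{says}\ \Gamma\vdash p\ \mathsf{says}\ \phi$ follows from any one of $\Gamma\vdash\phi$, or $p\ \mathsf{says}\ \Gamma\vdash\phi$, or $\Gamma\vdash p\ \mathsf{says}\ \phi$.
- **Delegation** is reflexive and transitive, and $\sigma\Rrightarrow\sigma.\tau$ is an axiom. *Transfer* infers $\tau\ \mathsf{says}\ \phi$ from $\sigma\Rrightarrow\tau$ and $\sigma\ \mathsf{says}\ \phi$. *Hand-off* infers $\sigma\Rrightarrow\tau$ from $\tau\ \mathsf{says}\ (\sigma\Rrightarrow\tau)$.
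- **Restricted delegation** has reflexivity, transitivity, hand-off, and transfer for the instances of one formula.
- **Groups** have two rules:

$$
\frac{\Gamma\vdash\phi[\tau/x]}{\Gamma\vdash\tau\Rrightarrow\{x:\phi\}}
\qquad\qquad
\frac{\Gamma,\phi\vdash x\Rrightarrow\tau\qquad x\notin FV(\Gamma,\tau)}{\Gamma\vdash\{x:\phi\}\Rrightarrow\tau}.
$$

The second group rule is printed in [5] with only the condition $x\notin FV(\tau)$. That version derives $x\Rrightarrow c\vdash\{x:\mathsf{true}\}\Rrightarrow c$. Discharging the hypothesis, generalizing $x$, and instantiating it with $c$ gives $\{x:\mathsf{true}\}\Rrightarrow c$. Hence $b\Rrightarrow c$ is provable for all closed $b$ and $c$. Throughout, NAL₁ means the system with the condition displayed above.

## 3 Policies

Fix a countable, effectively presented signature with a constant $k$. Its relation symbols are divided into *state* relations $r$ and *message* relations $m$.

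**Clauses.** A term is *plain* if it contains no group, and *ground* if it is plain and closed. A plain term is *rooted* if it has the form $f(\vec\tau)$, which includes constants, or the form $\rho.\tau$ with $\rho$ rooted. Every ground term is rooted. An *atom* is a formula

$$
r(\vec\tau),\qquad \rho\ \mathsf{says}\ m(\vec\tau),\qquad\text{or}\qquad \rho\Rrightarrow\sigma,
$$

where $\vec\tau$ are plain and $\rho,\sigma$ are rooted. A *clause* is the universal closure of $\alpha_1\wedge\dots\wedge\alpha_j\Rightarrow\alpha$, where $j\ge0$ and the premises $\alpha_i$ and conclusion $\alpha$ are atoms. A *policy* is a finite set of clauses. A *request* is a ground atom.

**Trails.** A *trail* for request $g$ from policy $\Gamma$ is a list of ground atoms ending in $g$. Each line must be

- the conclusion of a ground instance of a clause whose premises occur earlier,
- of the form $t\Rrightarrow t$ or $t\Rrightarrow t.u$, or
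- a consequence of earlier lines by transitivity or transfer.

Every trail yields a group-free derivation of $\Gamma\vdash g$.

**Example 1.** Suppose a policy contains $\forall x\,(\mathit{student}(x)\Rightarrow \mathit{key}(x)\Rrightarrow \mathit{Lab})$, along with $\mathit{student}(\mathit{Ann})$ and $\mathit{key}(\mathit{Ann})\ \mathsf{says}\ \mathit{print}$. Then $\mathit{Lab}\ \mathsf{says}\ \mathit{print}$ has a trail of four lines.

Rootedness cannot simply be dropped. From $\forall x\,((k.x\Rrightarrow x)\Rightarrow r)$ one derives $r$ by instantiating $x$ with $\{y:\mathsf{true}\}$. Yet no trail contains a line $k.t\Rrightarrow t$, so $r$ has no trail.

**Sizes.** The size of a derivation or trail is its length as a string over a fixed finite alphabet. A function is *elementary* if it is computable within a fixed tower of exponentials. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$.

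**Arithmetic.** $Z_2$ is the classical theory of numbers and sets with the usual axioms for $0,S,+,\times$, induction, and full comprehension. $I\Sigma_1$ is first-order arithmetic with $\Sigma_1$ induction. The *1-consistency* of $Z_2$ states that its $\Sigma_1$ theorems are true. Equivalently, every Turing machine that it proves to halt on empty input does halt.

## 4 Semantics

We construct, for each policy $\Gamma$, a model in which exactly the requests with trails are true. It combines the standard completion of a preorder by sets with a classical Kripke model. We do not use the soundness theorem of [5].

**Individuals.** Let $T$ be the set of ground terms, and let $M$ be the set of ground messages $m(\vec t)$. For $t\in T$, define

$$
I(t)=\{s\in T: s\Rrightarrow t\text{ has a trail}\}\cup\{\mu\in M: t\ \mathsf{says}\ \mu\text{ has a trail}\}.
$$

Trails can be concatenated. So reflexivity, transitivity, and transfer give

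$$
I(t)\subseteq I(u)\quad\text{iff}\quad t\Rrightarrow u\text{ has a trail}.\tag{1}
$$

An individual is a pair $(t,X)$ with $t\in T$ and $X\subseteq T\cup M$. We call $t$ its *name* and $X$ its *authority*.

**Worlds.** The worlds are a root $*$ and the messages $\mu\in M$. An individual with authority $X$ has the accessibility relation

$$
\{(*,*)\}\cup\{(*,\mu):\mu\in M\setminus X\}.
$$

Affirmation is necessity along this relation. Connectives are classical, quantifiers range over all individuals, and equality is identity. The remaining formulas are interpreted as follows, where $\vec t$ lists the names of the arguments.

| Formula | At $*$ | At $\mu$ |
|---|---|---|
| $r(\vec\tau)$ | $r(\vec t)$ has a trail | always |
| $m(\vec\tau)$ | always | $m(\vec t)\ne\mu$ |
| $\sigma\Rrightarrow\tau$, restricted or not | the authority of $\sigma$ is included in that of $\tau$ | always |

**Terms.** The value of a term depends on a valuation $v$, but not on a world. Functions and subprincipals act by

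$$
f\big((t_1,X_1),\dots,(t_j,X_j)\big)=\big(f(\vec t),\,I(f(\vec t))\big),
\qquad
(t,X).(u,Y)=\big(t.u,\;X\cup I(t.u)\big).
$$

The group $\{x:\phi\}$ has name $k$. Its authority is the union of the authorities of all $d$ such that $*,v[d/x]\models\phi$. Values and truth are thus defined by simultaneous recursion on syntax.

**Lemma 1.** *If $\Delta\vdash\phi$, then $\phi$ holds at every world and valuation at which $\Delta$ holds.*

*Proof.* Since values do not depend on worlds, simultaneous induction on terms and formulas gives the usual substitution lemma. The first-order and equality rules are therefore sound.

The first affirmation rule is sound for any accessibility relation, and the second is sound because ours are transitive. The third is sound at $*$ because $*$ is accessible from itself. It is sound at $\mu$ because $\mu$ has no successors.

At $\mu$, every affirmation and delegation is true, so the remaining rules need checking only at $*$. Reflexivity and transitivity are properties of inclusion. The authority of $\sigma.\tau$ includes that of $\sigma$ by definition. Transfer holds because a larger authority has fewer accessible worlds. Hand-off holds because $*$ is accessible from itself. The rules for restricted delegation are special cases of these. Finally, the group rules say that a union is an upper bound and is the least one. In the latter rule, $x\notin FV(\Delta,\tau)$ lets us apply the induction hypothesis at every $v[d/x]$. ∎

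**Theorem 1 (Audit).** *For every policy $\Gamma$ and request $g$, we have $\Gamma\vdash g$ iff $g$ has a trail from $\Gamma$.*

*Proof.* Only the forward direction remains. Given a valuation, let $\theta$ replace each variable with the name of its value. A plain term $\tau$ has name $\tau\theta$. A rooted term $\rho$ has value $(\rho\theta,I(\rho\theta))$, by induction using $I(t)\subseteq I(t.u)$.

It follows that an atom $\alpha$ holds at $*$ iff $\alpha\theta$ has a trail. For state relations this is the definition, and for delegations it is (1). An affirmation $\rho\ \mathsf{says}\ m(\vec\tau)$ holds iff the world $m(\vec\tau\theta)$ is inaccessible, which means that $m(\vec\tau\theta)\in I(\rho\theta)$.

The atoms with trails are closed under ground instances of clauses, so $\Gamma$ holds at $*$. By Lemma 1, so does $g$. ∎

This argument can be carried out in $Z_2$ for one derivation at a time.

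**Lemma 2.** *An elementary map sends each derivation of a request $g$ from a policy $\Gamma$ to a $Z_2$ proof of "$g$ has a trail from $\Gamma$." This is provable in $I\Sigma_1$.*

*Proof.* Code ground syntax and worlds by numbers. Represent each NAL₁ variable by a number variable for its name and a set variable for its authority. "Has a trail" is a $\Sigma_1$ formula.

For each term in the derivation, the recursion above produces $Z_2$ formulas defining its name and authority. The authority exists by comprehension. For each formula in the derivation, the recursion produces a $Z_2$ formula expressing its truth at a variable world. No truth predicate for the whole language is needed.

Prove each required instance of the substitution lemma by following the construction of the term or formula concerned. Replace each inference with its case of Lemma 1, and append the argument of Theorem 1 for the finitely many clauses. These steps are structural recursions that fill in fixed proof patterns. They take elementary time, and $I\Sigma_1$ verifies by induction on syntax that their output is a proof. ∎

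## 5 Forcing

We now simulate $Z_2$ in NAL₁. The obvious coding, in which $x$ belongs to a group when $x$ speaks for it, fails: a principal can speak for $\{x:\phi\}$ without satisfying $\phi$. Moreover, a policy cannot assert a negation or a case distinction. We instead code a set by the principals *for which a group speaks*, and we make truth relative to a condition.

**Second-order logic.** Consider the language $0,S,+,\times$ with an extra constant $a$. Let $U_0$ consist of the universal closures of eleven formulas:

$$
\begin{gathered}
x=x,\qquad x=y\wedge x=z\to y=z,\qquad x=y\to Sx=Sy,\\
x=y\wedge z=w\to x+z=y+w,\qquad x=y\wedge z=w\to x\times z=y\times w,\\
Sx=0\to\mathsf{false},\qquad Sx=Sy\to x=y,\\
x+0=x,\qquad x+Sy=S(x+y),\qquad x\times0=0,\qquad x\times Sy=x\times y+x.
\end{gathered}
$$

Gaifman and Dimitracopoulos [4] showed that every $\Sigma_1$ formula is equivalent, provably in $I\Delta_0+\exp$, to an existentially quantified polynomial equation. So fix terms $P,Q$ over $0,S,+,\times$ for which $I\Sigma_1$ proves

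$$
\text{machine }e\text{ halts after exactly }t\text{ steps}\iff\exists\vec y\;P(e,t,\vec y)=Q(e,t,\vec y).\tag{2}
$$

Let $U_1$ extend $U_0$ with the axiom $\forall t,\vec y\,(P(a,t,\vec y)=Q(a,t,\vec y)\to\mathsf{false})$.

For $i\in\{0,1\}$, let $L_i$ be classical two-sorted logic with set variables $X$ and primitives $\mathsf{false},\wedge,\to,\forall$. Its axioms are $U_i$, the axiom $x=y\wedge x\in X\to y\in X$, and comprehension for all formulas.

Dedekind's definition interprets $Z_2$ in $L_0$. Let $N(x)$ say that $x$ belongs to every set that contains $0$ and is closed under $S$, and relativize number quantifiers to $N$. Comprehension is preserved. Induction for $X$ follows by applying the definition of $N$ to $X\cap N$, and induction shows that $N$ is closed under $+$ and $\times$. Together with (2), this gives elementary proof transformations showing that

$$
\begin{aligned}
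&\text{if }Z_2\vdash\mathsf{false},\text{ then }L_0\vdash\mathsf{false};\\
&\text{if }Z_2\vdash\text{“}e\text{ halts”},\text{ then }L_1\vdash\neg(a=\bar e),
\end{aligned}\tag{3}
$$

where $\bar e$ is the numeral $S^e0$.

**The policies.** We use the arithmetic function symbols, constants $\mathsf{tt}$ and $\mathsf{ff}$, one state relation $\preceq$, and four more binary function symbols. The latter are written $pq$, $[x=y]$, $\mathsf{in}(p,x)$, and $\mathsf{out}(q,y)$. Intuitively, $p$ and $q$ are conditions, $pq$ is their conjunction, and $\preceq$ is entailment. Note that $[x=y]$ is a term. Products associate to the left, and $\mathrm{Void}(p)$ abbreviates $p\preceq\mathsf{ff}$.

Policy $\Gamma_i$ consists of the universal closures of three kinds of formulas.

*Order clauses:*

$$
\begin{gathered}
p\preceq p,\qquad p\preceq q\wedge q\preceq r\Rightarrow p\preceq r,\qquad p\preceq\mathsf{tt},\\
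pq\preceq p,\qquad pq\preceq q,\qquad r\preceq p\wedge r\preceq q\Rightarrow r\preceq pq.
\end{gathered}
$$

*Arithmetic clauses:* for each axiom $\varepsilon_1\wedge\dots\wedge\varepsilon_j\to\varepsilon$ of $U_i$, the atom

$$
[\varepsilon_1]\cdots[\varepsilon_j]\preceq[\varepsilon],
$$

where the empty product is $\mathsf{tt}$ and $[\mathsf{false}]$ is $\mathsf{ff}$.

*Bridge clauses:* the two directions of

$$
\mathsf{in}(p,x)\Rrightarrow\mathsf{out}(q,y)\iff\mathrm{Void}(pq[x=y]).
$$

Thus $\Gamma_0$ has nineteen clauses and $\Gamma_1$ has twenty. In each, exactly one premise is a delegation.

By the order clauses, products are monotone, and they are associative, commutative, and idempotent up to mutual entailment. Also, anything below a void condition is void. We use these facts without comment.

**The translation.** For each formula $A$ of $L_i$, define a NAL₁ formula $p\Vdash A$. Number and set variables both become ordinary NAL₁ variables, and auxiliary bound variables are fresh.

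$$
\begin{array}{lcl}
p\Vdash\mathsf{false}&:=&\mathrm{Void}(p)\\
p\Vdash s=t&:=&\forall q\,\big(\mathrm{Void}(q[s=t])\Rightarrow\mathrm{Void}(pq)\big)\\
p\Vdash t\in X&:=&\forall q,y\,\big((X\Rrightarrow\mathsf{out}(q,y))\Rightarrow\mathrm{Void}(pq[t=y])\big)\\
p\Vdash A\wedge B&:=&(p\Vdash A)\wedge(p\Vdash B)\\
p\Vdash A\to B&:=&\forall q\,\big((q\Vdash A)\Rightarrow(pq\Vdash B)\big)\\
p\Vdash\forall x\,A&:=&\forall x\,(p\Vdash A)\\
p\Vdash\forall X\,A&:=&\forall X\,(p\Vdash A)
\end{array}
$$

In the next two proofs, all reasoning about conditions takes place in NAL₁ under the hypotheses $\Gamma_i$.

**Lemma 3.** *If $L_i$ proves $A$ without comprehension, then $\Gamma_i\vdash\forall p\,(p\Vdash A)$.*

*Proof.* Induction on $A$ shows that forcing is monotone: if $p'\preceq p$ and $p\Vdash A$, then $p'\Vdash A$. We show by induction on natural deduction proofs that any condition forcing the hypotheses forces the conclusion.

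*Minimal logic.* The rules for $\wedge$ and $\forall$ translate to themselves. For introduction of $A\to B$, suppose $p$ forces the hypotheses and $q\Vdash A$. Then $pq$ forces both the hypotheses and $A$, hence also $B$. For elimination, $p\Vdash A\to B$ and $p\Vdash A$ give $pp\Vdash B$, and $p\preceq pp$.

*Double negation.* Suppose $A$ is atomic or $\mathsf{false}$. Then $p\Vdash A$ is equivalent to a formula $\forall\vec u\,(\chi\Rightarrow\mathrm{Void}(pc))$, where neither the formula $\chi$ nor the term $c$ contains $p$. For $\mathsf{false}$, take $\chi=\mathsf{true}$ and $c=\mathsf{tt}$. Whenever $\chi$ holds, every $r$ forcing $A$ has $cr$ void, so $c\Vdash\neg A$. If $p\Vdash\neg\neg A$, then $pc$ is therefore void. Hence $p\Vdash A$.

So every condition forces $\neg\neg A\to A$ for these $A$. Minimal logic derives from these instances the same law for all formulas built with $\wedge,\to,\forall$. It then also derives $\mathsf{false}\to A$.

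*Axioms of $U_i$.* Instantiating the definition of forcing an equation with $pq$ gives

$$
\text{if }p\Vdash s=t\text{ and }\mathrm{Void}(pq[s=t]),\text{ then }\mathrm{Void}(pq).\tag{4}
$$

Suppose $p$ forces the premises $\varepsilon_1,\dots,\varepsilon_j$ of an axiom with conclusion $\varepsilon$, and suppose $q[\varepsilon]$ is void. By the corresponding arithmetic clause, $pq[\varepsilon_1]\cdots[\varepsilon_j]$ is void. Applying (4) $j$ times shows that $pq$ is void. If $\varepsilon$ is an equation, this proves $p\Vdash\varepsilon$. If $\varepsilon$ is $\mathsf{false}$, take $q=\mathsf{tt}$.

*Equality and membership.* Suppose $p$ forces $x=y$ and $x\in X$, and suppose $X\Rrightarrow\mathsf{out}(q,z)$. Then $pq[x=z]$ is void. The first two arithmetic clauses give $[x=y]\preceq[y=x]$, and then $[y=z][x=y]\preceq[x=z]$. So $pq[y=z][x=y]$ is void, and by (4), so is $pq[y=z]$. Hence $p\Vdash y\in X$. ∎

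We have $[s=t]\Vdash s=t$ directly from the definition. Also, $u=x\wedge A(u)\to A(x)$ is provable without comprehension. Lemma 3 and monotonicity therefore give, for each $A$,

$$
\text{if }r\Vdash A(u),\text{ then }r[u=x]\Vdash A(x).\tag{5}
$$

So far no group has been used. Groups supply comprehension.

**Theorem 2 (Simulation).** *If $L_i\vdash A$, then $\Gamma_i\vdash\forall p\,(p\Vdash A)$. The derivation is obtained by an elementary map, provably in $I\Sigma_1$.*

*Proof.* We add comprehension to the induction of Lemma 3. Given a formula $A(x)$, possibly with parameters, define

$$
G=\big\{z:\exists r,u\,\big((r\Vdash A(u))\wedge(z\Rrightarrow\mathsf{in}(r,u))\big)\big\}.
$$

We first show that

$$
G\Rrightarrow\mathsf{out}(q,y)\iff\forall r,u\,\big((r\Vdash A(u))\Rightarrow\mathrm{Void}(rq[u=y])\big).\tag{6}
$$

Suppose the left side holds and $r\Vdash A(u)$. By reflexivity, $\mathsf{in}(r,u)$ satisfies the body of $G$. So $\mathsf{in}(r,u)\Rrightarrow G\Rrightarrow\mathsf{out}(q,y)$, and a bridge clause makes $rq[u=y]$ void. Now suppose the right side holds. By the other bridge clause and transitivity, every $z$ satisfying the body of $G$ speaks for $\mathsf{out}(q,y)$. The second group rule gives the left side.

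Next we show that, for all $p$ and $x$,

$$
(p\Vdash x\in X)[G/X]\iff p\Vdash A(x).\tag{7}
$$

From right to left, use (6) with $r=p$ and $u=x$.

For the converse, assume the left side, and let $q\Vdash\neg A(x)$. Whenever $r\Vdash A(u)$, (5) gives $r[u=x]\Vdash A(x)$, so $rq[u=x]$ is void. By (6), $G\Rrightarrow\mathsf{out}(q,x)$. Our assumption now makes $pq[x=x]$ void. Since $\mathsf{tt}\preceq[x=x]$, the condition $pq$ is void. Thus $p\Vdash\neg\neg A(x)$, and hence $p\Vdash A(x)$.

Let $C$ be $\forall x\,(x\in X\leftrightarrow A(x))$. By (7) and monotonicity, every condition forces $C$ when $X$ is $G$. If $q\Vdash\forall X\,\neg C$, then instantiating $X$ with $G$ shows that $q$ is void. So every condition forces $\neg\forall X\,\neg C$, which is the comprehension axiom.

As in Lemma 2, the whole construction fills in fixed proof patterns by recursion on formulas and proofs. It is elementary and verifiable in $I\Sigma_1$. ∎

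The simulation uses no affirmation or hand-off, and it never nests one group inside another.

**Trails for the policies.** Define the requests

$$
g_\bot:=\mathrm{Void}(\mathsf{tt}),\qquad g_e:=\mathrm{Void}([a=\bar e]).
$$

Combining (3), Theorem 2, and $[a=\bar e]\Vdash a=\bar e$ gives elementary proof transformations, verifiable in $I\Sigma_1$, showing that

$$
\begin{aligned}
&\text{if }Z_2\vdash\mathsf{false},\text{ then }\Gamma_0\vdash g_\bot;\\
&\text{if }Z_2\vdash\text{“}e\text{ halts”},\text{ then }\Gamma_1\vdash g_e.
\end{aligned}\tag{8}
$$

A trail for $g_e$, unlike a derivation, must exhibit the halting time.

**Lemma 4.** *Provably in $I\Sigma_1$:*

1. *$g_\bot$ has no trail from $\Gamma_0$.*
2. *If $g_e$ has a trail of size $\ell$ from $\Gamma_1$, then machine $e$ halts within $(\ell+2)^\ell$ steps.*

*Proof.* Fix $e$, taking $e=0$ for part 1. Assign to every ground term a number, a truth value, and a set.

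- The number $\nu(t)$ is computed in the usual way for $0,S,+,\times$, with $\nu(a)=e$. It is $0$ for any other outermost symbol.
- The term $\mathsf{tt}$ is true, $pq$ is true iff both factors are, and $[s=t]$ is true iff $\nu(s)=\nu(t)$. All other terms are false.
- The set of $\mathsf{in}(p,t)$ is $\{\nu(t)\}$ if $p$ is true, and $\emptyset$ otherwise. The set of $\mathsf{out}(q,t)$ is $\mathbb N\setminus\{\nu(t)\}$ if $q$ is true, and $\mathbb N$ otherwise. The set of $t.u$ is that of $t$. All other terms get $\emptyset$.

Read $\preceq$ as implication between truth values and $\Rrightarrow$ as inclusion between sets. No other kind of atom can occur in a trail from these policies, and the truth of a line is primitive recursive.

The order clauses and the built-in trail rules preserve truth. So do the bridge clauses: each side fails exactly when $p$ and $q$ are true and the two numbers are equal. The arithmetic clauses from $U_0$ are true because $U_0$ holds in $\mathbb N$. By induction, every line of a trail from $\Gamma_0$ is true. Since $g_\bot$ is false, part 1 follows.

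The request $g_e$ is also false. Its trail must therefore contain a false instance

$$
[P(a,t,\vec u)=Q(a,t,\vec u)]\preceq\mathsf{ff}
$$

of the one remaining clause. By (2), machine $e$ halts after $\nu(t)$ steps. Induction on terms bounds the value of a term with $j$ symbols by $(e+2)^j$. Both $t$ and $\bar e$ occur in the trail, so $\nu(t)\le(\ell+2)^\ell$. ∎

## 6 First-Order Bounds

The simulation uses groups in the derivation and a delegation among the premises of the policy. For $\mathsf{says}$-free policies, removing either ingredient restores the kind of bound familiar from first-order logic.

We use the quantitative form of Herbrand's theorem [3, 10]. If a finite set of universal sentences has a classical refutation of size $n$, then some set of their ground instances, of total size at most $\mathrm{tow}(n^{O(1)})$, is propositionally unsatisfiable. Equality axioms are counted among the sentences.

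**Theorem 3 (First-order bounds).** *There is an elementary $E$ with the following property. Let $\Gamma$ and $g$ be a $\mathsf{says}$-free policy and request, and let $\Gamma\vdash g$ have a derivation of size $n$. Suppose that either*

1. *the derivation contains no group, or*
2. *no premise of a clause of $\Gamma$ is a delegation.*

*Then $g$ has a trail of size at most $\mathrm{tow}(E(n))$.*

*Proof.* Throughout the derivation, replace $\tau\ \mathsf{says}\ \phi$ with $\phi$, and replace restricted delegations with $\mathsf{true}$. All rules involving those connectives become trivial.

In case 1, we obtain a first-order refutation of $\Gamma$ and $\neg g$, together with the equality, preorder, and subprincipal axioms. Let $H$ be the set of instances given by Herbrand's theorem. Chain forward with the instances of clauses, preorder axioms, and subprincipal axioms in $H$. If $g$ were not reached, we could satisfy $H$ by reading equality as syntactic identity and making exactly the reached atoms true. So $g$ has a trail consisting of distinct atoms of $H$.

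In case 2, first suppose that $g$ is a state atom. Replace all delegations with $\mathsf{true}$ and all groups with $k$, and argue as in case 1 with the clauses that conclude state atoms.

Otherwise $g$ is $b\Rrightarrow c$. We reduce each authority to one bit, recording whether $b$ speaks for the principal. Take a fresh unary relation $R$, and give each variable $x$ a companion $x'$. Let $\tau^\circ$ be $\tau$ with its outermost groups replaced by $k$. Define a formula $\beta(\tau)$ by

$$
\begin{aligned}
\beta(x)&=R(x'),&\beta(\sigma.\tau)&=\beta(\sigma)\vee R((\sigma.\tau)^\circ),\\
\beta(f(\vec\tau))&=R(f(\vec\tau)^\circ),&\beta(\{x:\phi\})&=\exists x,x'\,(\phi^\circ\wedge R(x')).
\end{aligned}
$$

Simultaneously define $\phi^\circ$. It applies $^\circ$ to the arguments of relations and equations, replaces $\sigma\Rrightarrow\tau$ with $\beta(\sigma)\to\beta(\tau)$, and quantifies $x'$ along with $x$.

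Let $\Theta$ contain the equality axioms, $R(b)$, $\neg R(c)$, and $\forall x,y\,(R(x)\to R(x.y))$. Add the clauses of $\Gamma$, with each conclusion $\rho\Rrightarrow\sigma$ replaced by $R(\rho)\to R(\sigma)$. For rooted $\rho$, this theory proves $\beta(\rho)\leftrightarrow R(\rho)$. Hence it proves $\Gamma^\circ$ and $\neg g^\circ$.

For any term $\tau$, one of the choices $x'=b$ and $x'=c$ satisfies $R(x')\leftrightarrow\beta(\tau)$. Under that equivalence, induction on syntax shows that $(\phi[\tau/x])^\circ$ is equivalent to $\phi^\circ[\tau^\circ/x]$. This justifies the translations of $\forall$-elimination, $\exists$-introduction, and the first group rule. The second group rule becomes $\exists$-elimination, and the remaining rules translate directly. Thus $\Theta$ has a refutation of elementary size.

Let $H$ be its Herbrand set. Chain forward using $b\Rrightarrow b$, transitivity, and the instances of clauses and subprincipal axioms that correspond to members of $H$. Make a state atom true if it is reached, make $R(t)$ true if $b\Rrightarrow t$ is reached, and read equality as identity. This would satisfy $H$ unless $b\Rrightarrow c$ were reached. Every reached atom occurs in $H$ or is a delegation between terms of $H$ and $g$. The resulting trail therefore has size polynomial in the sizes of $H$ and $g$. ∎

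## 7 Strength

Let $B_\Gamma(n)$ be the least $\ell$ such that every request with a derivation of size at most $n$ from $\Gamma$ has a trail of size at most $\ell$. Let $B(n)$ be the maximum of $B_\Gamma(n)$ over all policies. These numbers are finite by Theorem 1, because there are finitely many derivations of each size.

Let $W(n)$ be the greatest running time of a machine whose halting has a $Z_2$ proof of size at most $n$, or $0$ if there is none. A function is *provably total* if some machine computes it and $Z_2$ proves that this machine halts on every input.

**Theorem 4 (Strength).**

1. *$I\Sigma_1$ proves that Theorem 1 is equivalent to the 1-consistency of $Z_2$. The same holds for Theorem 1 restricted to the policy $\Gamma_1$.*
2. *$I\Sigma_1$ proves that $\Gamma_0\nvdash g_\bot$ is equivalent to the consistency of $Z_2$.*
3. *There is an elementary $E$ such that, for all $n$,*
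$$
B(n)\le W(E(n))\qquad\text{and}\qquad W(n)\le E\big(B_{\Gamma_1}(E(n))\big).
$$
4. *$B_{\Gamma_1}$ eventually exceeds every provably total function.*

*Proof.* For part 1, assume 1-consistency and let $\Gamma\vdash g$. By Lemma 2, $Z_2$ proves the $\Sigma_1$ sentence "$g$ has a trail," so that sentence is true. Conversely, assume Theorem 1 for $\Gamma_1$, and let $Z_2$ prove that $e$ halts. By (8), $\Gamma_1\vdash g_e$. So $g_e$ has a trail, and $e$ halts by Lemma 4.

For part 2, if $Z_2$ is inconsistent, then $\Gamma_0\vdash g_\bot$ by (8). Conversely, if $\Gamma_0\vdash g_\bot$, then $Z_2$ proves that $g_\bot$ has a trail, by Lemma 2. It also proves that $g_\bot$ has none, by Lemma 4.

For part 3, take a derivation of $\Gamma\vdash g$ of size at most $n$. Consider the machine that searches for a smallest trail for $g$ and writes it out. By Lemma 2, its halting has a $Z_2$ proof of size elementary in $n$. Its running time is at least the size of the trail, which gives the first inequality.

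For the second inequality, suppose "$e$ halts" has a $Z_2$ proof of size at most $n$. By (8), $g_e$ has a trail of size at most $\ell=B_{\Gamma_1}(E(n))$ for a suitable elementary $E$. By Lemma 4, $e$ halts within $(\ell+2)^\ell$ steps. Enlarge $E$ so that it is strictly increasing and covers all of these bounds.

For part 4, let $f$ be provably total. We may assume that $f$ is increasing. Define

$$
h(j)=E\big(f(\mathrm{tow}(j+1))+1\big),
$$

which is also provably total. The machine that writes $h(j)$ in unary has a halting proof of size elementary in $j$, obtained by instantiating the totality proof. Since $\mathrm{tow}$ eventually exceeds every elementary function, part 3 gives

$$
h(j)\le E\big(B_{\Gamma_1}(\mathrm{tow}(j))\big)
$$

for all large $j$. Hence $B_{\Gamma_1}(\mathrm{tow}(j))>f(\mathrm{tow}(j+1))$. By monotonicity, $B_{\Gamma_1}(n)>f(n)$ whenever $\mathrm{tow}(j)\le n\le\mathrm{tow}(j+1)$ and $j$ is large. ∎

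By part 2, a guard enforcing $\Gamma_0$ never grants $g_\bot$. By Gödel's second incompleteness theorem, no proof of that fact can be formalized in $Z_2$.

**Corollary (Group elimination).** *Every request derivable from a policy has a group-free derivation. But no provably total function bounds the size of the smallest group-free derivation in terms of the size of the original, even for the policy $\Gamma_1$.*

*Proof.* The first claim follows from Theorem 1. If an increasing, provably total $f$ were such a bound, Theorem 3 would give $B_{\Gamma_1}(n)\le\mathrm{tow}(E(f(n)))$. That contradicts part 4 of Theorem 4. ∎

Our upper bounds concern only the policies of section 3. In particular, they do not cover nested affirmations, or certificates in which one principal affirms a delegation between two others. We leave open what a trail should be for such policies, and whether $Z_2$ still measures its size.
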